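\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{proof}

\newcommand{\lolli}{\multimap}
\newcommand{\tensor}{\otimes}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}
\newcommand{\bang}{{!}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rn}[1]{\mathrm{#1}}

\begin{document}

\title{Skolemisation for Intuitionistic Linear Logic:\\ A Repair and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Skolemisation for Intuitionistic Linear Logic: A Repair}
\institute{}
\maketitle

\begin{abstract}
Skolemisation replaces the quantifier rules of proof search by unification. Bruni, Ritter and Sch\"urmann proposed a skolemisation for focused first-order intuitionistic linear logic with $\tensor$, $\lolli$ and $\bang$, and stated that it is sound and complete. We show that both statements fail for the definitions printed in their arXiv paper. We then prove both, for all sequents of the same logic, after two changes: the admissibility test compares dependencies with the current branch of the derivation, and skolemisation keeps the double shifts that end a focusing phase. Soundness follows by erasing rules, and completeness by a single induction.
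\end{abstract}

\section{Introduction}

A prover that opens quantifiers in the wrong order has to back-track. In classical logic one avoids this by deleting the quantifiers and recording their scopes in Skolem terms. In linear logic the scopes do not carry enough information. Neither of the sequents
\begin{equation}\label{eq:two}
\forall x.(A\tensor B(x))\vdash A\tensor\forall u.B(u)
\qquad\qquad
\forall x.\bang A(x)\vdash\bang\forall u.A(u)
\end{equation}
is derivable, although both become derivable once the quantifiers are deleted and $x$ is unified with $u$ \cite{lincoln,brs}. In each case $x$ must be instantiated below a propositional rule, and $u$ is available only above it.

Bruni, Ritter and Sch\"urmann \cite{brs} therefore name such rules by \emph{special variables}, which become extra arguments of the Skolem terms. They translate the focused calculus LJF into a quantifier-free calculus SLJF, in which the unifier must pass an admissibility test. Their main result, Theorems 2 and 3 of \cite{brs}, says that a derivable sequent has a derivable skolemisation (\emph{soundness}) and conversely (\emph{completeness}). The argument goes through eight lemmas, among them admissibility, inversion and strengthening properties of SLJF. We know of no other proof.

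That result is false as printed (Examples~\ref{ex:sound} and~\ref{ex:complete}), so what we prove is a corrected version. We keep the logic, the annotations, the Skolem terms and the propositional rules, and make two changes. First, we replace the admissibility test by one which asks that a formula, when it is used, depend only on rules below that use. Second, we do not cancel a double shift that ends a focusing phase. Example~\ref{ex:shift} shows that these shifts cannot all be cancelled if the test is to confine eigenvariables to their branches, which is its declared purpose in \cite{brs}.

The proof rests on one observation. To rebuild a first-order derivation, follow the skolemised one from the root and open each quantifier as soon as its dependencies allow. A formula that cannot be opened yet is waiting for one particular rule, and by the test all of its parts are used above that rule. So it can be passed, unopened, to a single premise. The axioms and the rules $\tensor R$, $\lolli L$, $\bang R$ and copy never have to be reordered.

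Sections~\ref{sec:ljf} and~\ref{sec:sljf} describe the two calculi. Section~\ref{sec:sk} defines skolemisation and gives the counterexamples, Section~\ref{sec:meta} contains the proofs, and Section~\ref{sec:conc} discusses earlier work.

\emph{Contributions:} We refute the printed theorems and prove the corrected ones for the whole logic of \cite{brs}, with arbitrary polarities and nested exponentials. The proof has one lemma. The only result it cites is the focusing theorem, on which \cite{brs} also relies.

\section{Focused Intuitionistic Linear Logic}\label{sec:ljf}

We use LJF as presented in \cite{brs}. Negative and positive formulas are built from first-order atoms by
\[
N ::= A^-\mid P\lolli N\mid\forall x.N\mid\up P
\qquad
P ::= A^+\mid P\tensor P\mid\bang N\mid\exists x.P\mid\down N .
\]
We call $\up$ and $\down$ \emph{shifts} and $\bang N$ a \emph{bang}. A sequent $\Gamma;\Delta\vdash N$ has reusable negative hypotheses $\Gamma$ and linear positive hypotheses $\Delta$. The rules are given in Figure~\ref{fig:ljf}, where brackets show the formula in focus. The focus rules and copy apply only to \emph{stable} sequents: those without a focus to which none of $\tensor L$, $\bang L$, $\lolli R$, $\exists L$, $\forall R$ applies.

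We call the axioms, $\tensor R$, $\lolli L$, $\bang R$ and copy the \emph{marked} rules. Both atoms of an axiom are principal, and the principal formula of copy is the member of $\Gamma$ that is copied. A formula occurrence is \emph{used} in a derivation if it is principal in one of its marked rules. A subformula is \emph{left} or \emph{right} according to the side of $\vdash$ on which the rules would place it; only the first argument of $\lolli$ changes side.

\begin{figure}[t]
\small
\begin{gather*}
\infer[\rn{ax}^-]{\Gamma;[A^-]\vdash A^-}{}\qquad
\infer[\rn{ax}^+]{\Gamma;A^+\vdash[A^+]}{}\\[1ex]
\infer[\tensor R]{\Gamma;\Delta_1,\Delta_2\vdash[P_1\tensor P_2]}{\Gamma;\Delta_1\vdash[P_1] & \Gamma;\Delta_2\vdash[P_2]}\qquad
\infer[\lolli L]{\Gamma;\Delta_1,\Delta_2,[P\lolli N]\vdash N'}{\Gamma;\Delta_1\vdash[P] & \Gamma;\Delta_2,[N]\vdash N'}\\[1ex]
\infer[\bang R]{\Gamma;\cdot\vdash[\bang N]}{\Gamma;\cdot\vdash N}\qquad
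\infer[\rn{copy}]{\Gamma,N;\Delta\vdash N'}{\Gamma,N;\Delta,[N]\vdash N'}\\[2ex]
\infer[\tensor L]{\Gamma;\Delta,P_1\tensor P_2\vdash N}{\Gamma;\Delta,P_1,P_2\vdash N}\quad
\infer[\bang L]{\Gamma;\Delta,\bang N\vdash N'}{\Gamma,N;\Delta\vdash N'}\quad
\infer[\lolli R]{\Gamma;\Delta\vdash P\lolli N}{\Gamma;\Delta,P\vdash N}\\[1ex]
\infer[\rn{focus}L]{\Gamma;\Delta,\down N\vdash N'}{\Gamma;\Delta,[N]\vdash N'}\qquad
\infer[\rn{focus}R]{\Gamma;\Delta\vdash\up P}{\Gamma;\Delta\vdash[P]}\\[1ex]
\infer[\rn{blur}L]{\Gamma;\Delta,[\up P]\vdash N}{\Gamma;\Delta,P\vdash N}\qquad
\infer[\rn{blur}R]{\Gamma;\Delta\vdash[\down N]}{\Gamma;\Delta\vdash N}\\[2ex]
\infer[\forall L]{\Gamma;\Delta,[\forall x.N]\vdash N'}{\Gamma;\Delta,[N\{t/x\}]\vdash N'}\qquad
\infer[\exists R]{\Gamma;\Delta\vdash[\exists x.P]}{\Gamma;\Delta\vdash[P\{t/x\}]}\\[1ex]
\infer[\exists L]{\Gamma;\Delta,\exists u.P\vdash N}{\Gamma;\Delta,P\vdash N}\qquad
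\infer[\forall R]{\Gamma;\Delta\vdash\forall u.N}{\Gamma;\Delta\vdash N}
\end{gather*}
\caption{The rules of LJF. In $\exists L$ and $\forall R$, $u$ is not free in the conclusion.}
\label{fig:ljf}
\end{figure}

By ILL we mean the ordinary unfocused sequent calculus, with one context and with weakening, contraction, dereliction and promotion for $\bang$. Shifts are ignored in ILL. The following result is standard \cite{andreoli,liangmiller,simmons}.

\begin{theorem}[Focusing]\label{thm:focus}
$\Gamma;\Delta\vdash N$ is derivable in LJF if and only if $\bang\Gamma,\Delta\vdash N$ is derivable in ILL.
\end{theorem}

\section{Skolemised Focused Intuitionistic Linear Logic}\label{sec:sljf}

Ordinary free variables are called \emph{parameters} and behave like constants. Besides these there are \emph{existential variables} $x,y,z$, \emph{eigenvariables} $u$, and \emph{special variables} $a,a_L,a_R$. Each eigenvariable has a list $\vec v$ of existential and special variables, its \emph{arguments}. In \cite{brs} this list is stored as a binding $u(\vec v)/u$. A \emph{substitution} $\sigma$ sends each existential variable to a term built from function symbols, parameters and eigenvariables. Thus we take substitutions in solved form instead of iterating them.

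An SLJF formula is a quantifier-free LJF formula in which every atom, bang, right $\tensor$ and left $\lolli$ has an \emph{annotation}, which is a list of variables. Each of these connectives also has its own \emph{name} $a$. A left bang is called a \emph{closure}. It keeps its name and annotation when $\bang L$ moves it into $\Gamma$.

SLJF has the propositional rules of Figure~\ref{fig:ljf}, with two adjustments.
\begin{itemize}
\item One substitution $\sigma$ is fixed for the derivation, and an axiom may pair atoms $A$ and $B$ whenever $A\sigma=B\sigma$.
\item When a closure with annotation $\Phi$ is copied, all its variables and names, other than parameters and members of $\Phi$, are renamed in the copy. The new variables occur in no copy made elsewhere, except as members of its $\Phi$, and not in the end sequent. Argument lists are renamed accordingly.
\end{itemize}

Marked rules \emph{introduce} special variables. If the principal formula has name $a$, then $\tensor R$ and $\lolli L$ introduce $a_L$ in the first premise and $a_R$ in the second, $\bang R$ introduces $a$, and copy introduces the renamed $a$. No special variable is introduced twice in a derivation, because only closures are shared or reused, and copy renames. The \emph{path} of a sequent is the set of special variables introduced on the way from the end sequent up to it.

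\begin{definition}[Dependency]
Write $x\to u$ if the eigenvariable $u$ occurs in $x\sigma$, and $u\to v$ if $v$ is an argument of $u$. We say that $v$ \emph{depends on} $w$ if $v\to^+w$. A variable $v$ is \emph{ready} at a sequent $T$ if every special variable $w$ with $v\to^*w$ is on the path of $T$. An annotation is ready if all its variables are.
\end{definition}

\begin{definition}[Admissibility]\label{def:adm}
The substitution $\sigma$ is \emph{admissible} for a derivation if
\begin{enumerate}
\item[(i)] no variable depends on itself, and
\item[(ii)] at the conclusion of each marked rule, the annotations of the principal formulas are ready; for $\bang R$, so are the annotations of those closures of the conclusion that are used above it.
\end{enumerate}
A \emph{derivation of $T;\sigma$} is an SLJF derivation of $T$ whose substitution $\sigma$ is admissible for it.
\end{definition}

Clause (i) is the occurs check of \cite{brs}. Clause (ii) replaces both the second clause of their test and the bindings that their $\bang R$ rule adds to $\sigma$. Each instance of (ii) can be read off a single branch, so it can still be checked at the axiom that closes this branch.

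There is no need to guess $\sigma$. Take a most general unifier of the axioms, treating eigenvariables as constants, and send the remaining existential variables to a parameter. Its dependencies are among those of any other unifier, so it is admissible if any unifier is.

\section{Skolemisation}\label{sec:sk}

Let $S$ be an LJF sequent $\Gamma;\Delta\vdash N$. We regard each member of $\Gamma$ as a left bang and rename all bound variables apart. The variables of left $\forall$ and right $\exists$ are existential, and those of right $\forall$ and left $\exists$ are eigenvariables. Each bang, right $\tensor$ and left $\lolli$ receives a name.

\begin{definition}[Skolemisation]
Annotate the formulas of $S$ with the empty list. An immediate subformula inherits the annotation of its parent, extended by
\begin{itemize}
\item $v$, if the parent is a quantifier binding $v$;
\item $a$, if the parent is a bang named $a$;
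\item $a_L$ or $a_R$, if it is the first or second argument of a right $\tensor$ or left $\lolli$ named $a$.
\end{itemize}
The arguments of an eigenvariable are the existential and special variables in the annotation of its quantifier. To obtain $\sk(S)$, delete all quantifiers, and then replace each left $\down\up P$ by $P$ and each right $\up\down N$ by $N$.
\end{definition}

Up to notation this is the skolemisation of \cite[Fig.~7]{brs}, except that the latter also cancels right $\down\up P$ and left $\up\down N$. These are the double shifts at which a focusing phase ends. In the examples all atoms are negative, and we leave implicit the shifts that the grammar requires. The two skolemisations agree on Examples~\ref{ex:basic}--\ref{ex:complete}.

\begin{example}\label{ex:basic}
The running example of \cite{brs} is
\[
\forall x.(A(x)\lolli B(x)),\ \forall y.\exists u.A(u)\vdash\exists z.B(z).
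\]
It becomes $A(x)\lolli B(x),A(u)\vdash B(z)$, where $u\to y$. One use of $\lolli L$ derives this with $x\sigma=z\sigma=u$. Nothing depends on a special variable, and $\sigma$ is admissible.

Both sequents in (\ref{eq:two}) are rejected. In the first, $x\to u\to a_R$, so $x$ is not ready at the axiom for $A$. In the second, $x\to u\to a$, where $a$ names the right bang, so the annotation $x$ of the closure is not ready at the conclusion of $\bang R$. \qed
\end{example}

We now explain the two changes. In \cite[Def.~2 and Fig.~4]{brs}, both premises of a rule receive the same substitution. An axiom whose atoms have annotations $\Phi_1$ and $\Phi_2$ must pass the occurs check and the following test.
\begin{quote}
$(\dagger)$ If any existential variable assigned by $\sigma$ depends on $a_L$, then $a_R$ is not in $\Phi_1,\Phi_2$; and likewise with $a_L$ and $a_R$ exchanged.
\end{quote}

\begin{example}[The printed soundness theorem fails]\label{ex:sound}
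The sequent $A,\forall x.B(x)\vdash A\tensor\forall u.B(u)$ is derivable. In its skolemisation, the axiom for $B$ forces $x\to u\to a_R$. The axiom for $A$ has $a_L$ in an annotation, so $(\dagger)$ rejects it. \qed
\end{example}

One might respond by restricting $(\dagger)$ to the existential variables in $\Phi_1,\Phi_2$. The next example applies with or without that restriction.

\begin{example}[The printed completeness theorem fails]\label{ex:complete}
Consider
\[
\forall x.(A\tensor B(x)),\ (\forall u.B(u))\lolli\bang C\ \vdash\ A .
\]
If an LJF derivation focuses first on the first hypothesis, with witness $t$, it must later derive $\forall u.B(u)$ from some of $A,B(t)$. If it focuses first on the second, one premise of $\lolli L$ is $\vdash\forall u.B(u)$ or $\bang C\vdash A$. None of these is even classically valid, so the sequent is not derivable. Its skolemisation, with the annotations of atoms as subscripts, is
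\[
\down A_{x}\tensor\down B(x)_{x},\ \ \down\bigl(\down B(u)_{a_L,u}\lolli\up\bang C_{a_R,c}\bigr)\ \vdash\ A ,
\]
where $u\to a_L$ and $c$ names the bang. Put $x\sigma=u$ and apply $\tensor L$, then $\lolli L$ with $B(x)$ sent to the first premise, and then $\bang L$ in the second. This leaves the axioms $[B(x)_x]\vdash B(u)_{a_L,u}$ and $[A_x]\vdash A$. There is no cycle, nothing depends on $a_R$, and $a_R$ occurs in neither axiom. So $(\dagger)$ accepts the derivation. Definition~\ref{def:adm} rejects it, since $x$ is not ready at the second axiom. \qed
\end{example}

\begin{example}[Some double shifts must stay]\label{ex:shift}
The sequent
\[
E,\ E\lolli\exists u.A(u),\ \forall x.\bigl(B(x)\tensor(A(x)\lolli C)\bigr)\ \vdash\ (\exists y.B(y))\tensor C
\]
is derivable, starting with the second hypothesis. If all double shifts are cancelled, that hypothesis becomes $\down(\down E\lolli A(u))$. After $\tensor L$ every hypothesis ends in a negative atom, so the first focus must be on the goal. Then $\tensor R$ must send $B(x)$ to its first premise and everything else to its second, and the axioms force $x\sigma=y\sigma=u$. Thus $u$ arises in one branch and is used in the other. Any test that forbids this, as $(\dagger)$ is meant to, rejects a derivable sequent. Our skolemisation gives $\down(\down E\lolli\up\down A(u))$, and $\lolli L$ can come first. \qed
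\end{example}

\section{Meta Theory}\label{sec:meta}

In this section SLJF and $\sk$ are as defined above, and $S$ is an arbitrary LJF sequent $\Gamma;\Delta\vdash N$. The statements in \cite{brs} also carry a substitution for the free variables of $S$. We need none: an instance of $S$ is again a sequent, and $\sk$ commutes with instantiating parameters.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If $S$ is derivable in LJF, then for some $\sigma$ there is a derivation of $\sk(S);\sigma$ in the sense of Definition~\ref{def:adm}.
\end{theorem}

\begin{proof}
Let $\cE$ derive $S$. Carry the annotation of $S$ up through $\cE$, renaming at each copy as in SLJF. Say that a quantifier rule introduces the variable of its quantifier. Each variable is introduced at most once, and the annotation of a formula consists of variables introduced below it. After the usual renaming, the eigenvariable of each $\forall R$ and $\exists L$ is the variable that it introduces, and occurs only above that rule. Let $x\sigma$ be the witness of the rule that introduces $x$, or a parameter if there is no such rule. Each formula of $\cE$ is the $\sigma$-instance of its annotated version, so $\sigma$ unifies the axioms.

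If $v$ is introduced by some rule and $v\to w$, then $w$ is introduced strictly lower on the same branch. Hence (i) holds, and
\begin{quote}
$(*)$ at every sequent of $\cE$, the annotations of all its formulas are ready.
\end{quote}

It remains to build an SLJF derivation with the same tree of marked rules. For a sequent $T$ of $\cE$, let $T^\circ$ be obtained by skolemising its annotated formulas and then decomposing those not in focus by $\tensor L$, $\bang L$ and $\lolli R$ as far as possible. We derive $T^\circ$ by induction on the derivation of $T$.
\begin{itemize}
\item The quantifier rules, $\tensor L$, $\bang L$ and $\lolli R$ do not change $T^\circ$. Nor does a focus rule followed only by quantifier rules and a blur, since such a run consumes exactly a double shift that $\sk$ cancels. We omit these steps.
\item Every other rule is applied to $T^\circ$. For a focus rule or copy, $T^\circ$ is stable, as required. After a blur or $\bang R$ we decompose the released formula. At $\tensor R$ and $\lolli L$, some closures of $T^\circ$ may come from one premise only. We add them to $\Gamma$ throughout the derivation of the other premise, where they are not used.
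\end{itemize}
Finally, $\sk(S)$ decomposes into $S^\circ$. The marked rules have kept their paths and principal formulas, and any closure added to the conclusion of a $\bang R$ is not used above it. So $(*)$ gives (ii). \qed
\end{proof}

\subsection{Completeness}

We now ignore shifts and focus. The \emph{pieces} of an annotated formula are its maximal subformula occurrences that are atoms, bangs, right tensors or left implications. The rest of the formula is its \emph{surface}, which consists of quantifiers, left tensors and right implications. A left formula has only left pieces, and a right formula has exactly one right piece. We identify a piece with its skolemisation. The pieces of a sequent are those of its formulas, including the closures in $\Gamma$.

Two facts can be read off Figure~\ref{fig:ljf}. An unmarked SLJF rule changes neither the pieces nor the path. Also, by linearity, a derivation uses every piece of its conclusion that is not a closure.

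Fix a derivation of $\sk(S);\sigma$. An \emph{annotated sequent} $U$ is an ILL sequent whose formulas are disjoint subformula occurrences of the annotated $S$ and of the copies made in this derivation, with their quantifiers in place. We write $U\sigma$ for the result of applying $\sigma$ to its free existential variables, avoiding capture.

\begin{lemma}[Reconstruction]\label{lem:rec}
Let $\cD$ be a subderivation with conclusion $T$, and let $U$ be an annotated sequent such that
\begin{enumerate}
\item[(a)] $U$ and $T$ have the same pieces apart from closures, and each closure of $T$ used in $\cD$ is a piece of $U$;
\item[(b)] if $v$ is in the annotation of a formula of $U$, then $v$ is ready at $T$, and $v\to^*u$ holds for no eigenvariable $u$ bound in the surface of $U$.
\end{enumerate}
Then $U\sigma$ is derivable in ILL.
\end{lemma}

\begin{proof}
By induction on $\cD$ and, within that, on the size of $U$. Call a piece of $T$ \emph{live} if it is used in $\cD$. We take the first case that applies.

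\smallskip\noindent
\emph{Case 1: some formula of $U$ has no live piece.}
By (a) its pieces are closures, so it is a left formula built from bangs by $\tensor$ and quantifiers. Remove it and apply the induction hypothesis. Then restore it by weakening, $\tensor L$, and left quantifier rules with fresh variables.

\smallskip\noindent
\emph{Case 2: some formula of $U$ is a left tensor or a right implication, or begins by binding an eigenvariable $u$.}
Apply the corresponding rule, which leaves the pieces unchanged. Every eigenvariable $w$ free in $U\sigma$ satisfies $v\to^*w$ for some $v$ as in (b), so $u$ is not free in $U\sigma$. The premise satisfies (b), because $u$ is no longer bound and its arguments lie in the old annotation. The induction hypothesis derives the premise.

\smallskip\noindent
\emph{Case 3: some formula of $U$ begins by binding an existential variable that is ready at $T$.}
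By (i), we can choose among these variables an $x$ that depends on none of them. Apply $\forall L$ or $\exists R$ with witness $x\sigma$. To use the induction hypothesis we need only check the second half of (b) for $x$. Suppose that $x\to^*u$, where $u$ is bound in the surface of a formula $G$ of $U$. Since Case~2 does not apply, $G$ begins by binding an existential variable $y$, and $y$ is an argument of $u$. So $x$ depends on $y$, and $y$ is ready because $x$ is. This contradicts the choice of $x$.

\smallskip\noindent
\emph{Case 4: otherwise.}
Now each formula of $U$ has a live piece, and either is that piece or is \emph{blocked}: it begins by binding an existential variable $x$ that depends on a special variable $m$ outside the path of $T$. Every piece of a blocked formula has $x$ in its annotation. By (ii), therefore,
\begin{quote}
$(**)$ the pieces of a blocked formula are used only at sequents that have its $m$ on their path.
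\end{quote}
Consider the last rule of $\cD$. If it is unmarked, apply the induction hypothesis to its premise and $U$. If it is marked, then by (a) and $(**)$ its principal formulas are formulas of $U$, and we imitate it in ILL.
\begin{itemize}
\item \emph{Axiom.} Only the two atoms are live. So $U$ consists of them, and $U\sigma$ is an axiom.
\item \emph{Copy.} Apply contraction and dereliction. The copy differs from the body of the closure only in its bound variables and annotations.
\item $\bang R$. By (ii) every live piece has a ready annotation, so no formula is blocked. All hypotheses of $U$ are therefore bangs, and promotion applies.
\item $\tensor R$ \emph{or} $\lolli L$. Give each non-principal formula of $U$ to every premise whose derivation uses one of its live pieces. A blocked formula goes to just one premise, by $(**)$ and because $m$ is introduced at most once. So does a piece that is not a closure. A closure that goes to both is contracted. Each premise thus receives all the pieces that it uses, and otherwise only closures. In particular it has exactly one right formula, so we have an instance of the ILL rule.
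\end{itemize}
In the last three cases each ILL premise satisfies (a) for the corresponding SLJF premise. It also satisfies (b). Indeed, the only new variable in the annotations of its formulas is the special variable $a'$ just introduced, which is on the new path and depends on nothing. Each eigenvariable that is new in the surface has $a'$ as an argument. Since $a'$ is not on the path of $T$, no variable that is ready at $T$ can reach such an eigenvariable. The induction hypothesis now derives the premises. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If for some $\sigma$ there is a derivation of $\sk(S);\sigma$ in the sense of Definition~\ref{def:adm}, then $S$ is derivable in LJF. This remains true if further double shifts of $\sk(S)$ are cancelled, as in \cite{brs}, or if one of its formulas is put in focus.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rec} to the whole derivation, with $U$ the annotated sequent $\bang\Gamma,\Delta\vdash N$. It has the same pieces as $\sk(S)$, and its formulas have empty annotations. Hence $U\sigma=U$ is derivable in ILL, and Theorem~\ref{thm:focus} gives the claim. The lemma made no use of shifts or focus. \qed
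\end{proof}

\section{Conclusion}\label{sec:conc}

The skolemisation of Bruni, Ritter and Sch\"urmann preserves and reflects derivability once the test refers to the current path and the double shifts that end a focus are kept. Two features make the proof short. Comparing sequents by their pieces hides the invertible rules, so the marked rules need no admissibility or inversion lemmas. And one test covers both context splitting and promotion, so the exponential needs no lemmas of its own.

\emph{Related work:} The calculus SLJF, the annotations and the special variables come from \cite{brs}, as does the plan of applying invertible rules first and then an extremal existential quantifier. Opening quantifiers along an acyclic dependency relation, as in Case~3, is the classical argument for expansion trees \cite{miller} and for matrix methods \cite{wallen}. Our paths are close in spirit to the prefixes of the latter. Shankar \cite{shankar} used Herbrand functions to record the impermutabilities of intuitionistic logic. Cerrito \cite{cerrito} and Lincoln and Shankar \cite{ls} developed Herbrand methods for linear logic, in which quantifier rules remain steps of the search. Hughes's unification nets \cite{hughes} also derive dependencies from a unifier. They test them by a switching condition, for the multiplicative fragment without exponentials.

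\emph{Applications:} By Theorems~\ref{thm:sound} and~\ref{thm:complete}, a prover may search for quantifier-free focused derivations and test the most general unifier. It never chooses a witness or an order of quantifier rules, and Lemma~\ref{lem:rec} recovers an ILL derivation without search. The outcome of the test can depend on the order of the marked rules, as in Example~\ref{ex:shift}, so a failed test may send the prover back to a propositional choice. We have not given a test that is independent of this order, nor one that is sound when every double shift is cancelled.

\end{document}
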